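# Graph Neural Networks with Random Features Decide Evenness in Θ(log log N) Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random node features are added to graph neural networks (GNNs) so that nodes can be told apart. They appear to be of no use for deciding whether the number of nodes is even, since one global readout gives this number to every node. We ask how deep a GNN must be to decide evenness on all graphs with at most $N$ nodes. For sum-aggregation networks of width $w$, with a piecewise linear non-linearity and a fixed number of uniform random features per node, we show that the answer is $\Theta(\log\log_w N)$. At constant width this is exponentially less than the depth needed without random features. The lower bound holds for arbitrary real weights and exact arithmetic. Its proof also gives a convergence law on edgeless and on complete graphs which places no condition on the weights.

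## 1 Introduction

Graph neural networks compute by passing messages between nodes, and nodes with similar surroundings receive identical representations. A standard remedy is to give each node a random initial feature [18]. With global readout, the resulting models can approximate every property of graphs of bounded size [1]. The network in this universality theorem grows with the size bound, and little is known about how fast it must grow for any particular property.

Adam-Day, Iliant and Ceylan [2] single out one such property: having an even number of nodes. They deduce from their zero-one law that a single network with random features cannot express it, provided that the non-linearity is eventually constant and the weights are *synchronously saturating*. This leaves open what specially chosen weights can do, and it gives no rate. It prompts the question: *how deep must a GNN with random features be to decide evenness on all graphs with at most $N$ nodes?*

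One would expect the features to make no difference. After one readout every node knows the number of nodes $n$, and what remains is arithmetic on a single integer. Without random features, at constant width, this takes $\log N$ layers up to a factor of $\log\log N$.

In this paper we show that one random feature per node reduces the depth to $O(\log\log N)$, and that this is optimal. More generally, the optimal depth at width $w$ is $\Theta(\log\log_w N)$. The saving has a simple source. A count of randomly selected nodes is an *exact integer* lying near a prescribed real number, so random features give the network a way of rounding.

The lower bound is the harder direction. A readout is a sum over $n$ nodes, each of which may switch between linear regions, so counting the regions of the network gives nothing. A readout is also a real vector of unlimited precision, so counting transmitted bits gives nothing either. We instead replace the nodes, layer by layer, with a small randomized algebraic procedure which later layers cannot distinguish from them. As a by-product, no single network in our class expresses evenness on all graphs, whatever its weights. All proofs are in the appendices.

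## 2 Preliminaries

**Networks.** Graphs are finite, simple and undirected. We use the $\mathrm{SumGNN}^+$ architecture of [2], whose layers are

$$\mathbf x_v^{(t)}=\sigma\Big(W_s^{(t)}\mathbf x_v^{(t-1)}+W_n^{(t)}\sum_{u\in\mathcal N(v)}\mathbf x_u^{(t-1)}+W_r^{(t)}\sum_{u\in V}\mathbf x_u^{(t-1)}+\mathbf b^{(t)}\Big)$$

for $1\le t\le T$. The *depth* is $T$, and the *width* $w\ge2$ bounds the dimensions of $\mathbf x_v^{(1)},\dots,\mathbf x_v^{(T)}$. The network *accepts* if a given affine function of the average of the $\mathbf x_v^{(T)}$ is positive. Weights are arbitrary reals.

Our negative results also allow each layer to use the means over $\mathcal N(v)\cup\{v\}$ and over $V$. They therefore cover the $\mathrm{MeanGNN}^+$ architecture of [2], and mixtures of the two.

**Non-linearities.** The function $\sigma$ is continuous, piecewise linear with finitely many pieces, and not affine. Examples are ReLU, clipped ReLU and the linearized sigmoid.

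**Random node features.** The initial vectors $\mathbf x_v^{(0)}$ are independent and uniform on $[0,1]^d$, where $d\ge1$ is fixed.

**Conventions.** Logarithms are to base 2 unless a base is shown. The positive constants $c$ and $C$ may change between occurrences. They, and all implicit constants, depend only on $d$ and $\sigma$.

## 3 Related work

The zero-one laws of [2] were extended to convergence laws for languages built from averaging and Lipschitz functions [3, 4]. These concern a fixed model and do not cover unnormalized sums.

Following the universality theorem of Abboud et al. [1], Grohe [11] identified the power of polynomial-size, bounded-depth families of GNNs with random features with the circuit class $\mathsf{TC}^0$. Evenness is easy at that scale, and our results concern smaller networks. Gonon et al. [10] give approximation rates for GNNs with random features, and Nerem et al. [15] study such networks across graph sizes under size-independent bounds on the weights. Loukas [14] proves depth-width lower bounds by limiting the number of bits in a message. Soeteman et al. [19] show that local max-aggregation networks cannot test for even degree if they must be correct under every assignment of identifiers. We are not aware of an earlier tight depth bound for an explicit property which allows real random features, global readout, unrestricted weights and bounded error.

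Several of our tools are borrowed. Folding an interval and counting pieces are standard in depth separation [20], and piecewise polynomial dependence on graph parameters is used for deterministic GNNs in [13, 17]. The square-root shrinkage in our upper bound is that of interpolation search [16, 21]. Yao and Yao [21] prove a matching lower bound for algorithms which probe one table entry at a time, whereas a readout depends on all the nodes. The *simple maps* of Appendix B are a variant of algebraic decision trees (see [5]).

## 4 The depth needed to decide evenness

### 4.1 Problem statement

**Definition 4.1.** A network *decides evenness up to $N$* if, on every graph with $n\le N$ nodes, it accepts with probability at least $2/3$ when $n$ is even and at most $1/3$ when $n$ is odd.

The probability is over the features only, and the weights may depend on $N$. Known techniques give the following baseline.

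**Proposition 4.2.** *If a network with constant initial features decides evenness up to $N$, then $N\le(CwT)^{T+1}$. At constant width it therefore has depth $\Omega(\log N/\log\log N)$.*

### 4.2 Random features give doubly logarithmic depth

**Theorem 4.3.** *There is a constant $w_0$ such that, whenever $w_0\le w\le\sqrt N$, some $\mathrm{SumGNN}^+$ of width $w$ and depth $O(\log\log_wN)$ decides evenness up to $N$. It uses one random feature per node and errs with probability at most $1/N$.*

The network maintains an integer $R$ of the same parity as $n$, starting from $R=n$. It counts the nodes whose feature is below $R/(2n)$. This count $J$ is an integer within about $\sqrt R$ of $R/2$. Hence $|R-2J|$ has the same parity as $R$ and about half as many digits. The architecture cannot divide by $n$, so we first approximate $1/n$ by a Newton iteration whose multiplications are also carried out by counting nodes.

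### 4.3 Doubly logarithmic depth is necessary

**Theorem 4.4.** *Let $2\le w\le\sqrt N$. Every network of width $w$ with random node features which decides evenness up to $N$ has depth $\Omega(\log\log_wN)$. This holds even if correctness is required only on edgeless graphs, or only on complete graphs.*

The same bound follows for having a perfect matching and for being Eulerian, since on complete graphs these are parity conditions.

**Definition 4.5.** A function on a line has *at most $K$ pieces* if the line can be partitioned into at most $K$ intervals, possibly single points, on each of which the function is constant.

The theorem follows from a key lemma which applies to every network, whatever it is meant to compute.

**Lemma 4.6.** *Let $a(n)$ be the probability that a network of width $w$ and depth $T$ accepts the edgeless graph on $n$ nodes. For all $N\ge3$ and $\varepsilon\in(0,1)$ there is a random function $F:\mathbb R\to\{0,1\}$, every realization of which has at most*

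$$\left(\frac{w\log N}{\varepsilon}\right)^{C^T}$$

*pieces, such that $|\mathbb EF(n)-a(n)|\le\varepsilon$ for all $n\le N$. The same holds for complete graphs.*

To prove it, we cut the feature space into simplices on which the current layer is affine. The readout depends only on the number of nodes in each simplex and the sum of their features. The next layer refines the simplices, and we simulate how these counts and sums split.

Small counts are simulated point by point. Large counts are replaced by Gaussians, which discards the fact that they are integers. If the remaining layers have already been reduced to a function with $H$ pieces on each line, they cannot detect this replacement for counts above a fixed power of $H$. Working backwards from the output, each layer thus raises the number of pieces to a constant power.

## 5 A single network obeys a convergence law

We now fix one network and let the graph grow, as in [2].

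**Theorem 5.1.** *For every network with random node features, the probability of accepting the edgeless graph on $n$ nodes converges as $n\to\infty$. The same holds for complete graphs.*

The limit need not be zero or one, since a network can test whether the mean of a feature exceeds $1/2$. Convergence is nevertheless enough to settle which properties of the number of nodes a single network can decide on all graphs with error at most $1/3$. They are exactly those which hold for finitely many or cofinitely many $n$. Such properties are thresholds of piecewise linear functions of $n$, and Theorem 5.1 excludes all others.

## 6 Limitations, discussion, and outlook

Our lower bound is a worst-case bound, and it fails on Erdős–Rényi graphs with edge probability $1/2$. There, with probability tending to one, $n$ is even exactly when some node has degree $n/2$ [8, Chapter 3], and a fixed network can test this. The weight condition of [2] therefore cannot be dropped on those graphs. Tests for equal cardinality likewise destroy the first-order zero-one law [12].

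The restriction on the number of features also matters. With $O(\log N)$ features and neurons, each node can assemble a random even number below the least power of two exceeding $n$, and compare it with $n$. Two such attempts per node decide evenness in constant depth. We have not determined the joint dependence of the depth on $d$, $w$ and $N$.

Finally, the lower bound uses that the features are uniform and the layers piecewise affine. Gaussian features, smooth non-linearities, max aggregation and attention remain open.

## A Proof of the upper bound

*Proof of Theorem 4.3.* It suffices to build a ReLU network. On graphs with at most $N$ nodes all its values are bounded. On a bounded range, ReLU is a linear combination of three $\sigma$-neurons: one reading its input at a small scale around a breakpoint, one doing so inside a piece of non-zero slope, and one constant.

Let $X_v$ be the first feature of $v$. Put $J(p)=|\{v:X_v<p\}|$ for real $p$, and $\ell=\log N$. Apply Bernstein's inequality at the points $p=i/n$, take a union bound, and use monotonicity. With probability at least $1-1/(2N)$,

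$$|J(p)-np|\le C\big(\sqrt{np\ell}+\ell\big)\quad\text{for all }p\in[0,1].\tag{1}$$

Fix an integer $Q\ge36$, and let $k\ge0$ be least with $Q^{2^k}>N$. Consider the following procedure.

1. **Rescale.** Start with $(\nu,z)=(n,1)$. To *divide by $g$* is to replace this pair with $(\nu/g,z/g^2)$. For $i=k-1,\dots,0$, divide by $Q^{2^i}$ if $\nu\ge Q^{2^i}$. Now $1\le\nu<Q$. Find the largest $g\le\nu$ in $\{1+j/Q:0\le j<Q^2\}$ and divide by $g/2$. At the end, $2\le\nu<2+2/Q$ and $z=\nu^2/n^2$.
2. **Invert.** Start with $\alpha=1/4$, and repeat $\alpha\leftarrow2\alpha-zJ(\alpha)^2$ a total of $k$ times. Put $y=zJ(\alpha)$.
3. **Shrink.** Start with $(R,r)=(n,ny)$. Repeat $k$ times: compute $J=J(r/2)$ and replace $(R,r)$ with $(|R-2J|,|r-2yJ|)$.
4. **Fold.** For $i=j_0,\dots,1$, replace $R\in[0,Q^i]$ with its distance to the nearest multiple of $2Q^{i-1}$. Accept if the result is below $1/2$. The number $j_0$ is chosen below.

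*Correctness.* Throughout Step 3 we have $r=yR$, and $R$ is an integer in $[0,2n]$ of the same parity as $n$. We claim that under (1) this step ends with $R\le C\ell Q$. This is clear if $n\le C_1\ell$, so assume that $n>C_1\ell$ for a large constant $C_1$.

In Step 2 put $e=1-\nu^2\alpha$. Initially $2|e|\le6/Q\le Q^{-1/2}$. One iteration replaces $e$ with

$$e'=e^2+\nu^4\big((J(\alpha)/n)^2-\alpha^2\big).$$

If $|e|\le1/2$ then $\alpha\in[0,1]$, so (1) gives $|e'|\le e^2+\beta$, where $\beta=C\sqrt{\ell/n}\le1/4$. Thus $2|e'|\le\max\{(2e)^2,4\beta\}$. By induction, after $k$ iterations,

$$2|e|\le\max\{Q^{-2^{k-1}},4\beta\}\le\max\{N^{-1/2},4\beta\}.$$

Hence $ny=\nu^2J(\alpha)/n=1+O(\sqrt{\ell/n})$, and in particular $ny\le2$.

In Step 3 put $x=\max\{R,\ell\}$, and suppose that $x\le n$. Then $r/2\in[0,1]$, and (1) gives

$$|R-2J|\le R\,|1-ny|+C\big(\sqrt{R\ell}+\ell\big)\le C_2\sqrt{x\ell},$$

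where $C_2\ge1$ does not depend on $C_1$. Taking $C_1\ge C_2^2$ preserves $x\le n$. Each iteration replaces $x/(C_2^2\ell)$ by at most its square root. After $k$ iterations, $x\le C_2^2\ell N^{2^{-k}}\le C_2^2\ell Q$, as claimed.

Since $\ell<2^k\log Q\le Q^{k+1}$, we can take $j_0=k+O(1)$ with $Q^{j_0}\ge C\ell Q$. Each fold preserves parity and maps $[0,Q^i]$ into $[0,Q^{i-1}]$. Step 4 therefore ends with $n\bmod2$.

*Implementation.* Every node stores its own $X_v$ and all the variables of the procedure. Each of the following takes $O(1)$ layers and neurons:

- forming affine combinations and absolute values;
- multiplying a value $y$ with $|y|\le\Lambda$ by a bit $b$, as $\mathrm{ReLU}(y-\Lambda(1-b))-\mathrm{ReLU}(-y-\Lambda(1-b))$;
- comparing two numbers which are equal or at least $\gamma$ apart, by a ramp of slope $1/\gamma$;
- computing $ny$ by a readout of $y$, and $J(p)y$ by a readout of $y\cdot\mathbf 1[X_v<p]$.

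The variables are determined by $n$ and finitely many counts, all at most $N$. They therefore lie in a finite set known in advance. Choose $\gamma$ so small that all comparisons in Step 1 are exact and that, with probability at least $1-1/(2N)$, no $X_v$ is within $\gamma$ of a possible argument of $J$. On this event and (1), the network follows the procedure exactly and answers correctly.

The choice of $g$ in Step 1 takes constant depth and width $O(Q^2)$. Each fold is piecewise linear with $Q$ pieces. The whole network thus has width $O(Q^2)$ and depth $O(k+1)$. Taking $Q=\lfloor c\sqrt w\rfloor$ proves the theorem. ∎

## B Proof of the lower bound

On edgeless graphs, and also on complete graphs, the preactivations of each layer have the form

$$W\mathbf x_v+(W'+n^{-1}W'')\sum_{u\in V}\mathbf x_u+\mathbf b.\tag{2}$$

We use nothing else about the graph.

### B.1 Counting pieces

*Proof of Proposition 4.2.* All nodes have the same representation. Regard $n$ as a real variable in (2). By induction, the line splits into intervals on which all coordinates of layer $t$ are polynomials in $n$ of degree at most $t$. Each layer, and the final test, splits each interval into at most $CwT$ intervals. Deciding evenness requires at least $N$ pieces. ∎

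**Definition B.1.** A map between real coordinate spaces is *$(K,D)$-simple* if it can be evaluated as follows. In each of three rounds, we ask for the signs of at most $K$ polynomials of degree at most $D$ in the input, chosen according to the earlier answers. The answers then determine polynomials $P_0,\dots,P_b$ of degree at most $D$, with $P_0$ non-zero at the input. The output is $(P_1/P_0,\dots,P_b/P_0)$.

**Lemma B.2.** *Let $F$ be a $\{0,1\}$-valued composition of $r$ maps, the $i$th of which is $(K_i,D)$-simple. Then $F$ has at most $\prod_i(3K_iD^r)^3$ pieces on every line.*

*Proof.* We maintain a partition of the line into intervals. On each, the output of the first $i$ maps is a tuple of rational functions of degree at most $D^i$ with a common non-vanishing denominator. A polynomial queried by the next map either vanishes on such an interval or has at most $D^r$ zeros there. One round thus splits an interval into at most $2K_{i+1}D^r+1$ intervals. At the end, a continuous $\{0,1\}$-valued function on an interval is constant. ∎

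### B.2 The network as a process on counts and sums

Let $\Delta=\{\xi\in\mathbb R^d:\xi_i\ge0,\ \sum_i\xi_i\le1\}$, and write $\bar\xi=(1,\xi)$. The *summary* of points $\xi_1,\dots,\xi_m\in\Delta$ is $s=\sum_i\bar\xi_i=(m,x)$. For independent uniform points, the sum $x$ has density

$$f_m(x)=d!\;\mathbb P(x-\xi_1-\dots-\xi_{m-1}\in\Delta).$$

When $f_m(x)>0$, let $\mathbb P_s$ be the uniform law on the tuples in $\Delta^m$ with sum $x$. It is obtained by drawing $m-1$ uniform points, conditioning on the event in the display, and solving for the last point. For $m=0$ it is the law of the empty tuple.

A *subdivision* is a list $A=(A_1,\dots,A_q)$ of matrices. Each $A_j$ is either zero or represents, in the coordinates $\bar\xi$, an affine bijection from $\Delta$ onto a simplex $\Delta_j\subseteq\Delta$. These simplices must cover $\Delta$ and have disjoint interiors. We also require that their relative volumes $p_j=|\det A_j|$ be at most $1/2$.

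To *apply* $A$ to a tuple of points, assign each point to the first $\Delta_j$ containing it, and give it the new coordinates $A_j^{-1}\bar\xi$. The summaries $s_j=(m_j,x_j)$ of the parts, in their new coordinates, satisfy $s=\sum_jA_js_j$.

We describe a run of the network by *states* $Z_0,\dots,Z_{T+1}$. At each time the nodes are distributed among *cells*, and each node has coordinates $\xi_v\in\Delta$. The state records, for each cell, its summary $s$ and a matrix $L$. We pass from $Z_t$ to $Z_{t+1}$ by applying a subdivision to each cell. We maintain the invariant that, in $Z_{t+1}$,

$$\mathbf x_v^{(t)}=L\bar\xi_v,\quad\text{where $L$ is the matrix of the cell of $v$.}\tag{3}$$

The state $Z_0$ has one cell, with independent uniform $\xi_v$ and $L=0$. To obtain $Z_1$, apply the barycentric subdivision, which has $(d+1)!$ parts of equal volume. The cube $[0,1]^d$ is a union of $d!$ simplices of equal volume. Allot $d+1$ cells to each of these, and let the matrix of a cell map $\Delta$ onto its allotted simplex. The vectors $L\bar\xi_v$ are then independent and uniform on the cube, and we take them as the initial features.

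**Lemma B.3.** *There are $q\le w^C$ and $(w^{CT},w^{CT})$-simple maps $\Gamma_0,\dots,\Gamma_T$ with the following property. The map $\Gamma_t$ appends to each cell of $Z_t$ a subdivision with $q$ parts and matrices for the new cells, in such a way that (3) holds.*

*Proof.* The map $\Gamma_0$ appends constants. Let $t\ge1$. We have $n=\sum m$, and by (3) the readout is $\sum Ls$, both sums being over cells. In the first round ask for the sign of $n$, and output zero if $n\le0$.

By (2), the preactivations in a cell are affine functions of $\xi$. After multiplication by $n$, their coefficients are polynomials of degree at most 3 in the state. Consider the $O(w)$ affine functions which describe:

- equality between a preactivation and a breakpoint of $\sigma$;
- the facets of $\Delta$;
- one fixed hyperplane halving the volume of $\Delta$.

They cut $\Delta$ into closed polytopes of relative volume at most $1/2$, on each of which the next layer is affine.

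In the second round, use determinants to find which $d$-tuples of these functions have a unique common zero. In the third, use Cramer's rule to find the sign of every function at every such point. The answers determine the vertices of each polytope, its face lattice, and the linear piece of $\sigma$ used on it by each neuron.

Triangulate each polytope by coning from its first vertex over the recursively triangulated facets not containing that vertex. This *pulling triangulation* [9] depends only on the face lattice and the order of the vertices. It adds no vertices, so there are at most $w^C$ simplices in a cell. Pad the list with zero matrices to a common length $q$.

All queries have bounded degree, and the entries of the $A_j$ and of the new matrices are rational functions of bounded degree. There are at most $q^{T+1}$ cells. Treating them in parallel and taking a common denominator gives the stated bounds. ∎

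**Lemma B.4.** *Condition on $Z_0,\dots,Z_t$ and on the assignments of nodes to cells up to time $t$. Then the tuples of coordinates in different cells are independent, and a cell with summary $s$ has law $\mathbb P_s$.*

*Proof.* This holds for $t=0$. Given the information at time $t$, the next subdivisions are fixed, so each cell can be treated separately. Cells with $m\le1$ are deterministic. If $m\ge2$, each point has a density and almost surely lies in only one $\Delta_j$. Conditioning on the assignment gives the uniform law on a subpolytope. Conditioning further on the linear functions $s_1,\dots,s_q$ gives the uniform law on a slice. In the new coordinates this slice is the product of the polytopes which define $\mathbb P_{s_1},\dots,\mathbb P_{s_q}$. ∎

### B.3 Typical summaries

The network chooses a subdivision after seeing the summaries. We therefore need estimates which hold for a fixed summary and *every* subdivision.

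**Definition B.5.** For $\tau\ge1$, a summary $(m,x)$ is *$\tau$-typical* if $m=0$ or $f_m(x)\ge m^{-d/2}/\tau$.

Let $\mu$ and $\Sigma$ be the mean and covariance of a uniform point of $\Delta$. Let $E_k(\tau)$ be the set of $x$ for which $(k,x)$ is not $\tau$-typical. Use Chebyshev's inequality outside the ball of radius $\tau^{1/(d+1)}\sqrt k$ around $k\mu$, and the density bound inside it. This gives

$$\int_{E_k(\tau)}f_k\le C\tau^{-1/(d+1)}.\tag{4}$$

**Lemma B.6.** *Let $s$ be $\tau$-typical and $\tau'\ge1$. For every subdivision and every $j$,*

$$\mathbb P_s(s_j\text{ is not $\tau'$-typical})\le C\tau\,(\tau')^{-1/(d+1)}.$$

*Proof.* Summaries of at most one point are always typical, so assume that $m\ge2$ and $p=p_j>0$. Let $g_i$ be the density of a sum of $i$ independent uniform points of $\Delta\setminus\Delta_j$.

Bobkov and Chistyakov [7] show that a sum of $i$ independent vectors in $\mathbb R^d$, each with density at most $\Lambda$, has density at most $(e/i)^{d/2}\Lambda$. Since $p\le1/2$, we have $g_1\le2\,d!$, and hence $g_i\le Ci^{-d/2}$.

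For $1\le k<m$, solve for a point outside $\Delta_j$ and integrate over the others. This gives

$$\mathbb P_s\big(m_j=k,\ x_j\in E_k(\tau')\big)\le\binom mkp^k(1-p)^{m-k}\,\frac{C(m-k)^{-d/2}}{f_m(x)}\int_{E_k(\tau')}f_k.$$

The binomial weights with $m-k<m/4$ have total mass at most $e^{-m/8}$. By (4) and the typicality of $s$, the sum over $k$ is therefore at most $C\tau(\tau')^{-1/(d+1)}$.

If $m_j=m$, then $(m,x_j)=A_j^{-1}s$. This event has probability $p^{m-1}f_m(x_j)/f_m(x)$, which is at most $\tau/\tau'$ when $x_j\in E_m(\tau')$. ∎

### B.4 Replacing large counts by Gaussians

Let $\phi$ be the standard normal density, and $\phi_\Sigma$ the centred normal density with covariance $\Sigma$. We use two classical local limit theorems. The first holds for sums of identically distributed vectors with bounded density and finite third moment [6, Theorem 19.2]. The second follows from Stirling's formula. Uniformly in $x\in\mathbb R^d$ and integers $k\ge0$, for $m,\lambda\ge1$,

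$$m^{d/2}f_m(x)=\phi_\Sigma\Big(\frac{x-m\mu}{\sqrt m}\Big)+O(m^{-1/2}),\qquad\sqrt\lambda\,\frac{e^{-\lambda}\lambda^k}{k!}=\phi\Big(\frac{k-\lambda}{\sqrt\lambda}\Big)+O(\lambda^{-1/2}).\tag{5}$$

Let $S_\lambda$ be the summary of a $\mathrm{Poisson}(\lambda)$ number of uniform points. Apart from an atom at zero, its density on $\mathbb Z\times\mathbb R^d$ is $h_\lambda(k,x)=e^{-\lambda}\lambda^kf_k(x)/k!$ for $k\ge1$. Put $h_\lambda(k,x)=0$ for $k\le0$. Let $G$ be the non-degenerate Gaussian vector in $\mathbb R^{1+d}$ with density $\psi(u_0,u)=\phi(u_0)\phi_\Sigma(u-u_0\mu)$.

**Lemma B.7.** *Let $\lambda\ge2$, and let $\rho$ satisfy $|\rho/\sqrt\lambda-1|\le\theta\le1/2$.*

*(a) Uniformly in $s\in\mathbb Z\times\mathbb R^d$,*

$$\lambda^{(d+1)/2}h_\lambda(s)=\psi\big((s-\lambda\bar\mu)/\rho\big)+O(\theta+\lambda^{-1/3}).$$

*(b) If a Borel function $\chi:\mathbb R^{1+d}\to[0,1]$ has at most $K$ pieces on every line, then*

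$$|\mathbb E\chi(\lambda\bar\mu+\rho G)-\mathbb E\chi(S_\lambda)|\le C(\theta+K\lambda^{-1/2}+\lambda^{-1/4}).$$

*(c) If $\lambda$ is an integer, the sum of $\lambda$ uniform points is within total variation distance $C(\theta+\lambda^{-1/4})$ of the normal law with mean $\lambda\mu$ and covariance $\rho^2\Sigma$.*

*Proof.* Rescaling a fixed Gaussian by $1+O(\theta)$ changes its density by $O(\theta)$, both uniformly and in $L^1$. We may thus assume that $\rho=\sqrt\lambda$, and also that $\lambda$ is large.

(a) Write $s=(k,x)$. If $|k-\lambda|\le\lambda^{2/3}$, then $k/\lambda=1+O(\lambda^{-1/3})$, and we multiply the two estimates in (5). Otherwise both sides are $O(\lambda^{-1/3})$, by the Poisson and Gaussian tail bounds and $f_k\le d!$.

(b) Round the first coordinate of $\lambda\bar\mu+\sqrt\lambda G$ down to an integer. Given the other coordinates, this changes $\chi$ only if the first coordinate is within distance 1 of one of at most $K$ points. Its conditional density is $O(\lambda^{-1/2})$, so this has probability $O(K\lambda^{-1/2})$.

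By (a), the density of the rounded vector differs from $h_\lambda$ by $O(\lambda^{-(d+1)/2-1/3})$. Integrate over the ball of radius $\sqrt\lambda\log\lambda$ around $\lambda\bar\mu$, and use the Gaussian tail bound outside it. The total variation distance between the rounded vector and $S_\lambda$ is then $O(\lambda^{-1/4})$.

(c) Apply the same integration to the first estimate in (5). ∎

### B.5 Simulating one subdivision

**Lemma B.8.** *Let $H\ge\max\{q,C\}$ be an integer. There is a random map $\mathcal R(s,A)$, defined on all real inputs and with values in $(\mathbb R^{1+d})^q$, such that the following hold.*

*(i) Every realization of $\mathcal R$ is $(H^C\log N,Cq)$-simple.*

*(ii) Let $s=(m,x)$ be an $H$-typical summary with $m\le N$, and let $A$ be a subdivision. Let $\chi$ be a $\{0,1\}$-valued Borel function with at most $H$ pieces on every line. Then*

$$|\mathbb E\chi(\mathcal R(s,A))-\mathbb E_s\chi(s_1,\dots,s_q)|\le C/H.$$

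*Proof.* Put $\delta=H^{-d-4}$ and $B=\delta^{-8}$. Choose a positive step function $\rho$ with $O(\delta^{-2}\log N)$ steps such that $|\rho(\lambda)/\sqrt\lambda-1|\le\delta^2$ on $[1,N]$. Both cases below use rejection sampling. The output is zero if $m=0$, if every trial fails, or if an instruction is undefined for the given input.

**Few points: $m\le HB$.** A trial draws $m-1$ uniform points and succeeds if $x$ minus their sum lies in $\Delta$. Make $H^2(HB)^d$ trials. Complete the first successful trial to $m$ points, apply $A$, and output the summaries.

For typical $s$, a trial succeeds with probability $f_m(x)/d!\ge cH^{-1}(HB)^{-d/2}$. All trials thus fail with probability at most $e^{-cH}$. Otherwise the output has exactly the required law.

**Many points: $m>HB$.** Relabel the parts so that $p_1$ is largest, and put $\lambda_j=mp_j$. Under the hypotheses of (ii), $p_1\ge1/H$ and $\lambda_1>B$. The tuple $Y=(s_2,\dots,s_q)$ determines

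$$s_1(Y)=A_1^{-1}\Big(s-\sum_{j\ge2}A_js_j\Big).$$

This map is affine, so $\Phi(Y)=\chi(s_1(Y),Y)$ has at most $H$ pieces on every line.

*The exact law.* Let $Y^*$ have independent entries distributed as $S_{\lambda_2},\dots,S_{\lambda_q}$. Put

$$g(Y)=\lambda_1^{(d+1)/2}h_{\lambda_1}(s_1(Y)),\qquad\zeta=\lambda_1^{(d+1)/2}\,p_1\,h_m(s).$$

Then

$$\mathbb E_s\big[\Phi(Y)\,\mathbf 1[m_1\ge1]\big]=\mathbb E\big[\Phi(Y^*)g(Y^*)\big]/\zeta.\tag{6}$$

To see this, fix the counts $m_j$ with $m_1\ge1$, solve for one point of $\Delta_1$, and integrate over the other points. Relative to independent sums of $m_2,\dots,m_q$ uniform points, the resulting weight is

$$\frac{m!}{\prod_jm_j!}\prod_jp_j^{m_j}\cdot\frac{f_{m_1}(x_1)}{p_1f_m(x)}.$$

The multinomial probability here is $\prod_j\mathbb P(\mathrm{Poisson}(\lambda_j)=m_j)$ divided by $\mathbb P(\mathrm{Poisson}(m)=m)$. Summing over the counts gives (6). The same identity holds with $\Phi$ replaced by 1.

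Typicality and Stirling's formula give $\zeta\ge cH^{-(d+5)/2}\ge H\delta$. Since $m\ge H^2$, we also have

$$\mathbb P_s(m_1=0)\le\frac{d!\,(1-p_1)^{m-1}}{f_m(x)}\le d!\,Hm^{d/2}e^{-(m-1)/H}\le C/H.\tag{7}$$

*Approximating the weight.* Let $\hat\psi$ be zero outside $[-1/\delta,1/\delta)^{1+d}$. Inside this cube, let it equal $\psi$ at the point obtained by rounding each coordinate down to a multiple of $\delta$. Then $|\hat\psi-\psi|\le C\delta$, and $\hat\psi$ is determined by position relative to $O(\delta^{-2})$ hyperplanes. Define

$$\hat g(Y)=\hat\psi\big((s_1(Y)-\lambda_1\bar\mu)/\rho(\lambda_1)\big).$$

By Lemma B.7(a), $|\hat g(Y^*)-g(Y^*)|\le C\delta$. Both $\hat g$ and $\Phi\hat g$ are bounded by $\psi(0)$ and have $O(\delta^{-2})$ pieces on every line.

*Approximating the proposal.* Define $\hat Y$ with independent entries as follows.

- If $\lambda_j>B$, its $j$th entry is $\lambda_j\bar\mu+\rho(\lambda_j)G_j$, where $G_j$ is a copy of $G$.
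- If $\lambda_j\le B$, draw the first $2B$ arrival times of a unit-rate Poisson process, and attach a uniform point of $\Delta$ to each. The entry is the summary of the points which arrive by time $\lambda_j$.

Replace the entries of $Y^*$ with those of $\hat Y$, one at a time. Each replacement changes the expectations of $\hat g$ and $\Phi\hat g$ by $O(\delta^2)$. In the first case this is Lemma B.7(b). In the second it holds because more than $2B$ points arrive with probability at most $1/B$.

Since $q\delta^2\le\delta\le\zeta/H$, equations (6) and (7) now give

$$\mathbb E\hat g(\hat Y)=\zeta\big(1+O(1/H)\big),\qquad\mathbb E\big[\Phi(\hat Y)\hat g(\hat Y)\big]=\zeta\big(\mathbb E_s\Phi(Y)+O(1/H)\big).\tag{8}$$

*The sampler.* A trial draws $\hat Y$ and an independent $U$ uniform on $[0,\psi(0)]$, and succeeds if $U<\hat g(\hat Y)$. Make $1/\delta$ trials, and output $(s_1(\hat Y),\hat Y)$ for the first success. By (8) and $\zeta\ge H\delta$, all trials fail with probability at most $e^{-cH}$. Given success, the expectation of $\chi$ is the second quantity in (8) divided by the first. This proves (ii).

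**Simplicity.** Draw all the random points, arrival times, Gaussians and variables $U$ in advance. Their laws do not depend on the input. Once they are fixed, the map is evaluated in three rounds.

1. Compare $m$ with $0,1,\dots,HB$, find the signs of the $\det A_j$, and compare their squares.
2. With few points, make all membership tests for all trials. With many points, compare each $\lambda_j$ with $B$, with the arrival times, and with the steps of $\rho$. Every entry of every proposal is now a known affine function of $\lambda_j$.
3. With many points, locate the argument of $\hat\psi$ in the grid, for every trial.

There are at most $H^C\log N$ queries, each of bounded degree after clearing a determinant. The answers identify the first successful trial. The output is then rational of degree at most $Cq$, with the product of the non-zero $\det A_j$ as a common denominator. This proves (i). ∎

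### B.6 Completing the proof

*Proof of Lemma 4.6.* Put $\eta=\varepsilon/(2T+3)$, and let $M=q^{T+1}\le w^{CT}$, which bounds the number of cells. Define

$$\tau_{-1}=1,\qquad\tau_t=\big(CM(T+2)\tau_{t-1}/\eta\big)^{d+1}.$$

By (4) and Lemmas B.4 and B.6, with probability at least $1-\eta$ every summary in every state $Z_t$ is $\tau_t$-typical. This holds for every $n$, and $\tau_{T+1}\le(w/\varepsilon)^{C^T}$.

Let $F_{T+1}$ be the acceptance test as a function of $Z_{T+1}$. After multiplying through by $n$, it asks for the sign of one quadratic polynomial. Working backwards, define

$$F_t=F_{t+1}\circ\mathcal R_t\circ\Gamma_t\qquad(t=T,\dots,0).$$

Here $\mathcal R_t$ applies independent copies of the map of Lemma B.8, with parameter $H_t$, to all the cells. It keeps the new matrices supplied by $\Gamma_t$. All these random maps are independent of each other and of the node features.

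Finally put $F=F_0\circ\mathcal I$, where $\mathcal I$ simulates $Z_0$ from $n$ as follows. Take $B$ and $\rho$ as in Lemma B.8 with parameter $H_0$. For integers $1\le n\le B$, use the summary of the first $n$ of $B$ points drawn in advance. For $n>B$, use $(n,n\mu+\rho(n)G')$, where $G'$ has density $\phi_\Sigma$. On other inputs output zero.

*The number of pieces.* The function $F$ is a composition of $r=2T+4$ simple maps. Their degrees are bounded by some $D\le w^{CT}$ which does not depend on the $H_t$. Choose

$$H_T=\big\lceil(w\log N/\varepsilon)^{C^T}\big\rceil,$$

with $C$ so large that $H_T$ exceeds $\tau_{T+1}$, $3D^r$, $\log N$, the number of queries of each $\Gamma_t$, and a large constant multiple of $M/\eta$.

Provided that $H_t\ge H_T$, the maps $\Gamma_t$ and $\mathcal R_t$ together contribute a factor of at most $H_t^\kappa$ to the bound of Lemma B.2, for a constant integer $\kappa$. We take $\kappa$ large enough to include the acceptance test in the factor for $t=T$, and so that $\mathcal I$ contributes at most $H_0^\kappa$.

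Set $H_{t-1}=H_t^{2\kappa}$. For $1\le t\le T$, the function $F_t$ then has at most

$$\prod_{i=t}^TH_i^\kappa\le H_t^{2\kappa}=H_{t-1}$$

pieces on every line. Also $F_{T+1}$ has at most $5\le H_T$ pieces on every line. The function $F$ has at most $H_0^{3\kappa}=H_T^{3\kappa(2\kappa)^T}$ pieces, which is the required bound after enlarging $C$.

*The error.* Fix $n\le N$ and $0\le t\le T$. Fix a realization of $F_{t+1}$, and condition on the history up to a state $Z_t$ all of whose summaries are $\tau_t$-typical. The subdivisions and new matrices are now fixed, and by Lemma B.4 the cells split independently.

Replace the true splitting with the simulated one, a cell at a time. With the outcomes in the other cells fixed, $F_{t+1}$ is a test to which Lemma B.8(ii) applies with parameter $H_t$. Allowing for atypical states, we obtain

$$|\mathbb EF_t(Z_t)-\mathbb EF_{t+1}(Z_{t+1})|\le\eta+CM/H_t\le2\eta.$$

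Lemma B.7(c) gives $|\mathbb EF(n)-\mathbb EF_0(Z_0)|\le\eta$. Since $\mathbb EF_{T+1}(Z_{T+1})=a(n)$, the total error is at most $(2T+3)\eta=\varepsilon$. ∎

*Proof of Theorem 4.4.* Apply Lemma 4.6 with $\varepsilon=1/12$. Then $|\mathbb EF(n+1)-\mathbb EF(n)|\ge1/6$ for $1\le n<N$, and so

$$\frac{N-1}6\le\mathbb E\sum_{n<N}|F(n+1)-F(n)|\le(12w\log N)^{C^T}.$$

Taking logarithms and enlarging $C$ gives $\log N\le C^T(\log w+\log\log N)$. Put $u=\log_wN\ge2$. Since $\log\log N\le(1+\log u)\log w$, we get

$$u\le C^T(2+\log u)\le3C^T\sqrt u.$$

Hence $u\le(3C)^{2T}$, that is, $T=\Omega(\log u)$. ∎

## C Proof of the convergence law

*Proof of Theorem 5.1.* Fix $\varepsilon\in(0,1)$. Repeat the construction of Lemma 4.6, using $\rho(\lambda)=\sqrt\lambda$ in place of the step function. The bound $N$ entered the error estimates only through $\rho$, so these estimates now hold for all $n$.

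The maps are no longer simple. However, once $H_t,\dots,H_T$ are chosen, $F_t$ is a semialgebraic function of its input and its finitely many random parameters jointly. The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components. The number of pieces of $F_t$ is therefore bounded uniformly over all lines and all realizations.

Choose $H_T$ above $\tau_{T+1}$ and a large constant multiple of $M/\eta$. Then choose each $H_{t-1}\ge H_t$ above the bound on the number of pieces of $F_t$. The error analysis is unchanged, and gives $|\mathbb EF(n)-a(n)|\le\varepsilon$ for every $n$.

Each realization of $F$ is semialgebraic and $\{0,1\}$-valued, so it is eventually constant. By dominated convergence, $\mathbb EF(n)$ converges. Thus $\limsup a(n)-\liminf a(n)\le2\varepsilon$. Since $\varepsilon$ was arbitrary, $a(n)$ converges. ∎
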